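\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\par\nobreak\noindent}

\begin{document}

\title{Asymptotic Level Spacing Of The Unitary $q$-Laguerre Ensemble:
Beyond The Coulomb Fluid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $E(s)$ be the probability that $(0,s)$ contains no levels in the unitary
($\beta=2$) $q$-Laguerre ensemble with infinitely many levels, where
$q\in(0,1)$ and $\alpha>-1$ are fixed. We express the error of the Coulomb
Fluid approximation as a Fredholm determinant and deduce the large $s$ form
of $E(s)$ with relative error $O(1/\ln s)$. The overall constant is given as a
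determinant for $\alpha=0$ and is not evaluated otherwise. The bounded part of
$\ln E(s)$ contains a periodic function of $\ln s+2\ln\ln s$, which is constant
if and only if $\alpha+\frac12$ is an integer. For all other $\alpha$, including
the case $\alpha=0$ proposed by Chen and Manning, no finite expansion in powers
of $s$, $\ln s$ and $\ln\ln s$ gives $\ln E(s)$ up to $o(1)$, even with
coefficients almost periodic in $\ln s$. We identify the least possible error.
\end{abstract}

\head{Introduction}
Dyson \cite{Dyson} estimated the probability of a large gap in a random
spectrum by the work needed to expel a charged fluid from it. Chen and Manning
\cite{CM} took this method to the hard edge of the Laguerre ensemble. For
$\beta=2$ it gave $\ln E\sim-s/4+\alpha\sqrt s-\frac14\alpha^2\ln s$, the
leading terms of the expansion of Tracy and Widom \cite{TW}. That problem is
now solved through the constant term: see \cite{Ehrhardt,DKV} for $\beta=2$,
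Ram\'{\i}rez, Rider and Zeitouni \cite{RRZ} for general $\beta$, and the recent
evaluation of the constant for all $\beta$ by Liu and Zhang \cite{LZ}.

Chen and Manning closed by proposing the same calculation for the $q$-Laguerre
ensemble, a model of disordered conductors due to Chen, Ismail and Muttalib
\cite{CIM}. Its potential grows only like $\ln^2x$. Its correlation kernel is
known \cite{CIM,MCI}, as is that of the related Stieltjes--Wigert ensemble
\cite{Forrester}. Gaps under weak power-law confinement were treated in the
fluid approximation in \cite{CE}. In the variable $\ln x$ the $q$-Laguerre
levels resemble the one-dimensional Coulomb gas, whose extreme particle has a
cubic tail \cite{Dhar}, so one expects $-\ln E$ to be of order $\ln^3s$. We
have found no formula in the literature which reaches the bounded term. Here
we obtain one for $\beta=2$, and show that this term limits the accuracy of
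every expansion of the customary kind.

We consider $N$ levels with joint density proportional to
$\prod_{i<j}(x_i-x_j)^2\prod_iw(x_i)$, where
\begin{equation}
w(x)=e^{-u(x)}=x^\alpha\prod_{j\ge0}(1+q^jx)^{-1},\qquad x>0 .
\end{equation}
The potential of \cite{CM} is the case $\alpha=0$, with a factor $1-q$
absorbed into $x$. Let $E(s)$ be the limit as $N\to\infty$ of the probability
that $(0,s)$ is empty; no rescaling is needed. Throughout, $q\in(0,1)$ and
$\alpha>-1$ are fixed, constants may depend on them, and
\[
L=\ln(1/q),\qquad \la=\cos\pi\alpha,\qquad \ka_j=\sqrt{s+q^{-j}} .
\]
With the upper band edge at infinity, the fluid equation
$u'(x)=2\,{\rm P}\!\int_s^\infty\sigma(y)\,dy/(x-y)$ has the solution
\begin{equation}
\sigma(x)=\frac1{2\pi\sqrt{x-s}}
\Big(\sum_{j\ge0}\frac{\ka_j}{x+q^{-j}}-\frac{\alpha\sqrt s}{x}\Big).
\label{sigma}
\end{equation}
The pressure on the wall is $\pi^2\lim_{x\to s}(x-s)\sigma(x)^2$. We therefore
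define the fluid free energy by
\begin{equation}
F'(s)=\frac14\Big(\sum_{j\ge0}\frac1{\ka_j}-\frac\alpha{\sqrt s}\Big)^2,
\label{F}
\end{equation}
with $F(0)=0$ if $\alpha=0$ and $F(1)=0$ otherwise. Its expansion, given in
Eq.~(\ref{Fexp}), begins with $\ln^3s/(12L^2)$.

For a bounded real function $m$, let $H[m]$ be the operator on $L^2(0,\infty)$
with kernel $\pi^{-1}\int_0^\infty m(\ka)e^{-\ka(y+y')}d\ka$. Put
\[
B_s(\ka)=\prod_{j\ge0}\frac{\ka_j-\ka}{\ka_j+\ka},\qquad
b(\ka)=B_0(\ka)\prod_{j\ge1}\frac{\ka-q^{j/2}}{\ka+q^{j/2}} .
\]
Then $b(\sqrt q\,\ka)=-b(\ka)$ and $|b|\le\mu:=(1-\sqrt q)/(1+\sqrt q)$. For
$r>0$ set
\begin{equation}
V(r)=H[\la\, b(\ka)e^{-r/\ka}],\qquad
\tau(r)=\det\big[(1+V(r))(1+V(1))^{-1}\big].
\end{equation}

\begin{theorem}\label{exact}
If $\alpha=0$, then for every $s\ge0$,
\[
E(s)=e^{-F(s)}\det\big[(1+H[B_s])(1+H[B_0])^{-1}\big].
\]
\end{theorem}

\begin{theorem}\label{asymp}
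For every $\alpha>-1$ there is a constant $C>0$ such that, as $s\to\infty$,
\begin{equation}
E(s)=C\,s^{\frac1{16}+\delta}(\ln s)^{2\delta-\frac18}\,
e^{-F(s)+\Omega(\ln s+2\ln\ln s)}\Big(1+O\Big(\frac1{\ln s}\Big)\Big),
\label{main}
\end{equation}
where
\begin{equation}
\delta=-\frac1{2L}\sum_{k\ge1}
\ln\Big(1-\frac{\cos^2\pi\alpha}{\cosh^2(2\pi^2k/L)}\Big),
\label{delta}
\end{equation}
and $\Omega(t)=\ln\tau(2e^{t/2}/L)-\delta t$ is real analytic and
$2L$-periodic.
\end{theorem}

By an {\it elementary expansion} we mean a finite sum of terms
$s^a(\ln s)^{a'}(\ln\ln s)^{a''}P(\ln s)$, with real exponents and with each $P$
real and almost periodic in the sense of Bohr.

\begin{theorem}\label{lower}
The function $\Omega$ is constant if and only if $\alpha+\frac12$ is an integer.
As $\Phi$ ranges over all elementary expansions,
\[
\min_\Phi\ \limsup_{s\to\infty}|\ln E(s)-\Phi(s)|
=\tfrac12(\max\Omega-\min\Omega).
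\]
\end{theorem}

The starting point is that $x^{-\alpha}w$ is a limit of reciprocals of
polynomials. The poles then drop out of an identity of Basor and Ehrhardt
\cite{BE}, and only a branch cut remains. The device of smoothing a singular
weight, applying an identity of this type and passing to the limit in a ratio
of determinants is taken from \cite{BW,Ehrhardt}. Hankel operators with a
discrete dilation symmetry, such as $H[b]$, are studied in \cite{PS}. The use
of inverse scattering for spacing determinants, on which our proof of
Theorem~\ref{lower} rests, goes back to Dyson \cite{Dyson76}.

\head{Exact Spacing}
We first collect some facts about the operators. The Laplace transform
${\cal L}$ has norm $\sqrt\pi$ on $L^2(0,\infty)$, and
$H[m]=\pi^{-1}{\cal L}m{\cal L}$. Hence $H[m]$ has norm at most $\sup|m|$, the
bound $m\ge-\mu$ implies $H[m]\ge-\mu$, and bounded pointwise convergence of
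$m$ implies strong convergence of $H[m]$. If $\Pi_\ka$ is the projection onto
the unit vector $\sqrt{2\ka}\,e^{-\ka y}$, then
\begin{equation}
H[m]=\frac1{2\pi}\int_0^\infty m(\ka)\Pi_\ka\frac{d\ka}\ka,\qquad
\|H[m]\|_1\le\frac{\|m\|}{2\pi},\qquad
\|m\|:=\int_0^\infty|m|\frac{d\ka}\ka,
\label{proj}
\end{equation}
where $\|\cdot\|_1$ is the trace norm. These unit vectors span the space, and
their inner products $2\sqrt{\ka\ka'}/(\ka+\ka')$ are invariant under
$\ka\to t\ka$ and $\ka\to1/\ka$. Either substitution in $m$ therefore
conjugates $H[m]$ by a unitary independent of $m$.

Let $A,A'\ge-(1+\mu)/2$ be bounded and self-adjoint, with $A-A'$ of trace
class, and write $\Delta(A,A')=\det[(1+A)(1+A')^{-1}]$. Then
$\Delta(A,A')\Delta(A',A'')=\Delta(A,A'')$, and
\begin{equation}
\ln\Delta(A,A')=\int_0^1\tr\big[(1+A'+t(A-A'))^{-1}(A-A')\big]dt .
\label{logdet}
\end{equation}
Thus $|\ln\Delta(A,A')|\le2\|A-A'\|_1/(1-\mu)$. Also, we may pass to the limit
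in $\Delta(A,A')$ whenever $A'$ converges strongly and $A-A'$ converges in
trace norm.

For a weight $v$, let $D_N[v]=\det(\int x^{i+j}v\,dx)_{0\le i,j<N}$. This is
unchanged when $v$ is translated.

\begin{lemma}\label{finite}
Let $v(x)=\sqrt x\,\prod_l(x+\zeta_l^2)^{-c_l}$ on $x>0$, a finite product with
$\zeta_l>0$, $c_l$ real and $\sum c_l=2N$. Then
\begin{equation}
D_N[v]=(2\pi)^N\prod_l\zeta_l^{c_l/2}
\prod_{l,l'}(\zeta_l+\zeta_{l'})^{-c_lc_{l'}/2}\,\det(1+T),
\label{DN}
\end{equation}
where $T$ has the kernel
\[
\frac1{2\pi i}\oint\Theta(\ka)e^{-\ka(y+y')}d\ka,\qquad
\Theta(\ka)=\prod_l\Big(\frac{\zeta_l-\ka}{\zeta_l+\ka}\Big)^{c_l},\quad
\Theta(0)=1,
\]
and the contour runs counterclockwise around $[\min\zeta_l,\max\zeta_l]$ in the
right half plane.
\end{lemma}

\begin{proof}
We use the following identity from \cite{BE}, a Toeplitz minus Hankel form of
the Geronimo--Case--Borodin--Okounkov formula. Let
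$\ell(z)=\sum_{k\ge1}\ell_kz^k$ be analytic on the closed unit disc, and let
$a_k$ and $d_k$ be the Fourier coefficients of $a=e^{\ell(z)+\ell(1/z)}$ and
$d=e^{\ell(1/z)-\ell(z)}$. Then
\begin{multline}
\det(a_{i-j}-a_{i+j+1})_{0\le i,j<N}\\
=\exp\Big(\frac12\sum_kk\ell_k^2-\sum_{k\ {\rm odd}}\ell_k\Big)
\det(\delta_{ij}-d_{i+j+1})_{i,j\ge N}.
\label{BE}
\end{multline}
Put $z=(1-\ka)/(1+\ka)$, $z_l=(1-\zeta_l)/(1+\zeta_l)$ and
$\ell(z)=-\sum c_l\ln(1-z_lz)$. For $x=\tan^2\frac\phi2$ and $z=e^{i\phi}$ we
have $x+\zeta_l^2=(1+\zeta_l)^2|1-z_lz|^2/(2\cos\frac\phi2)^2$, so that
\[
\int x^{i+j}v\,dx=2\prod_l(1+\zeta_l)^{-2c_l}\int_{-\pi}^\pi f_if_j\,a\,d\phi,
\quad
f_j=(2\sin\tfrac\phi2)^{2j+1}(2\cos\tfrac\phi2)^{2N-2j-2}.
\]
With $\xi=4\sin^2\frac\phi2$ we have
$f_j=2\sin\frac\phi2\;\xi^j(4-\xi)^{N-1-j}$. Hence the $f_j$ arise from the
functions $2\sin(j+\frac12)\phi$, $j<N$, by a matrix of determinant
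$\pm2^{N(N-1)}$. It follows that $D_N[v]$ is
$(8\pi)^N4^{N(N-1)}\prod_l(1+\zeta_l)^{-2Nc_l}$ times the left side of
Eq.~(\ref{BE}). The exponential in Eq.~(\ref{BE}) equals
$\prod_l\zeta_l^{c_l/2}\prod_{l,l'}(1-z_lz_{l'})^{-c_lc_{l'}/2}$, and
\[
1-z_lz_{l'}=\frac{2(\zeta_l+\zeta_{l'})}{(1+\zeta_l)(1+\zeta_{l'})}.
\]
This gives the prefactor in Eq.~(\ref{DN}).

In the orthonormal Laguerre basis $(-1)^j\sqrt2\,e^{-y}L_j(2y)$, the function
$e^{-\ka y}$ has coordinates $\sqrt2\,z^j/(1+\ka)$. Since
$dz=-2\,d\ka/(1+\ka)^2$ and $\Theta=z^{2N}d(1/z)$ on $|z|=1$, the matrix of $T$
is $-(2\pi i)^{-1}\oint\Theta z^{j+k}dz=-d_{2N+j+k+1}$.
\end{proof}

Along any interval containing no $\zeta_l$ with $c_l<0$, the contour may be
collapsed onto the real axis. That part of $T$ becomes $H[m]$, where on the
interval
\begin{equation}
m(\ka)=|\Theta(\ka)|\,\sin\Big(\pi\sum_{\zeta_l<\ka}c_l\Big).
\label{jump}
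\end{equation}

To apply the lemma we truncate the weight. Define an integer $M$ and
$\gamma\in[0,1)$ by $M+\gamma=2N+\alpha-\frac12$, and put
\[
w_N(x)=x^\alpha(1+q^Mx)^{-\gamma}\prod_{0\le j<M}(1+q^jx)^{-1}.
\]
A superscript $s$ on a weight denotes its restriction to $(s,\infty)$. Let
$K_N(x,x';v)$ be the reproducing kernel of the polynomials of degree less than
$N$ in $L^2(v)$.

\begin{lemma}\label{trunc}
For $s\ge0$, the kernels $K_N(x,x';w^s)$ and $K_N(x,x';w_N^s)$ have the same
finite limit as $N\to\infty$. The limit $E(s)$ exists, is positive, and equals
$\lim D_N[w_N^s]/D_N[w_N]$.
\end{lemma}

\begin{proof}
The weight $|k|\,w(s+k^2)$ on the real line has logarithm integrable against
$dk/(1+k^2)$. By Krein's criterion its moment problem is indeterminate, so
point evaluations on polynomials are bounded in its $L^2$ norm, locally
uniformly in the complex plane \cite{Akhiezer}. Applying this to $p(s+k^2)$,
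we see that $K_N(x,x;w^s)$ increases to a locally bounded limit.

Let $\Lambda$ be a linear combination of point evaluations. As $w_N\ge w$,
\[
\sup_{\deg p<N}\frac{|\Lambda p|^2}{\int|p|^2w_N^s}\le
\sup_p\frac{|\Lambda p|^2}{\int|p|^2w^s}.
\]
The left side tends to the right side, because
$\int|p|^2w_N^s\to\int|p|^2w^s$ for each fixed $p$. Polarization gives the
first assertion. For $v=w$ or $v=w_N$,
\[
\ln\frac{D_N[v^s]}{D_N[v]}=-\int_0^sv(t)K_N(t,t;v^t)\,dt ,
\]
and the integrand is at most $t^\alpha K_\infty(t,t;w^s)$. Dominated
convergence gives the rest.
\end{proof}

Now multiply $w_N^s$ by $[(x-s)/(x-s+\eta^2)]^{1/2}$, with $\eta>0$ small.
After translation by $s$, and apart from a constant factor independent of $s$,
this is a weight of Lemma~\ref{finite}. The pairs $(\zeta_l,c_l)$ are
\[
(\eta,\tfrac12),\qquad(\sqrt s,-\alpha),\qquad
(\ka_j,1)\ \ (0\le j<M),\qquad(\ka_M,\gamma).
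\]
Suppose that $s$ is large, put $n=\ln s/L$, and take $N$ so large that
$\ka_M>2\sqrt s$. We collapse the contour except for the circle
$|\ka-\sqrt s|=\frac12\sqrt s$. Write $t_j=(\ka_j-\ka)/(\ka_j+\ka)$. By
Eq.~(\ref{jump}), $T=H[m]+G$, where $G$ is the integral over the circle and
\begin{gather*}
m(\ka)={\bf 1}_{(\eta,\ka_M)}(\ka)\Big(\frac{\ka-\eta}{\ka+\eta}\Big)^{1/2}
h_s(\ka)\;t_M^\gamma\prod_{j<M}t_j,\\
h_s(\ka)=\Big|\frac{\sqrt s+\ka}{\sqrt s-\ka}\Big|^\alpha
\big({\bf 1}_{\ka<\sqrt s/2}+\la\,{\bf 1}_{\ka>3\sqrt s/2}\big).
\end{gather*}

The kernel of $G$ is real and symmetric. On the circle all $|t_j|\le1$, and for
$j\le n$ the $|t_j|$ are bounded away from $1$, since then
$1\le\ka_j/\sqrt s\le\sqrt2$. So $\|G\|_1$ is exponentially small in $n$,
uniformly in $\eta$ and $N$. To the left of the circle $m\ge0$. To the right,
$|m|\le\mu$. Indeed, for $\ka_j\le\ka\le\ka_{j+1}$ we have $|t_j|\le\mu$,
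because $\ka_{j+1}\le\ka_j/\sqrt q$; and $|h_s|\prod_{i<\lceil\alpha\rceil}|t_i|
\le1$ there. Hence $T\ge-(1+\mu)/2$ for large $s$.

We take the ratio of Eq.~(\ref{DN}) at two large values $s,s'$, and let first
$\eta\to0$ and then $N\to\infty$. In the prefactor, the powers of $\eta$ alone
cancel in the ratio, and the remaining factors
$\zeta_l^{c_l/2}(\eta+\zeta_l)^{-c_l/2}$ tend to $1$. For $\zeta_l,\zeta_{l'}$
other than $\eta$ we have
$\partial_s\ln(\zeta_l+\zeta_{l'})=1/(2\zeta_l\zeta_{l'})$. So the ratio of the
prefactors tends to $e^{F(s')-F(s)}$.

In the determinant, $G$ converges in trace norm to a limit $G_s$, and $m$
converges boundedly to $h_sB_s$. The difference of the two functions $m$
converges in the norm $\|\cdot\|$. To see this, mark quantities at $s'$ by a
prime and note that
\[
\|h_s-h_{s'}\|<\infty,\qquad\|t_j-t_j'\|=2|\ln(\ka_j/\ka_j')|=O(q^j).
\]
The monotone factor ${\bf 1}_{\ka<\ka_M}t_M^\gamma$ likewise changes by $O(q^M)$
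in norm. Apart from this vanishing contribution, telescoping bounds the
difference by a multiple of the integrable function
$|h_s-h_{s'}|+\sum_j|t_j-t_j'|$, and dominated convergence applies.
With Lemma~\ref{trunc} we arrive at
\begin{equation}
\frac{E(s)}{E(s')}=e^{F(s')-F(s)}\,\Delta(T_s,T_{s'}),\qquad
T_s=H[h_sB_s]+G_s .
\label{ratio}
\end{equation}

When $\alpha=0$ no circle is needed. The same argument then applies to all
$s,s'\ge0$, with $h_s=1$ and $G=0$, since $m\ge0$ for $\ka<\ka_0$ and
$|m|\le\mu$ for $\ka\ge\ka_0$. Taking $s'=0$ proves Theorem~\ref{exact}.

\head{Asymptotic Spacing}
For large $s$ the function $h_sB_s$ falls into two pieces, concentrated on
$\ka\lesssim\sqrt s/n$ and on $\ka\gtrsim n\sqrt s$. Put
\[
W(r)=H[e^{-r\ka}],\qquad r_1=2n/\sqrt s,\qquad r_2=2n\sqrt s .
\]

\begin{lemma}\label{split}
As $s\to\infty$, $\|T_s-W(r_1)-V(r_2)\|_1=O(1/n)$.
\end{lemma}

\begin{proof}
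Let $\rho=\ka/\sqrt s$, $y_j=q^{(n-j)/2}$ and
$\rho_j=\ka_j/\sqrt s=(1+y_j^2)^{1/2}$. Summing geometric series, we find
\[
\sum_{j\ge0}\frac1{\rho_j}=n+O(1),\qquad\sum_{0\le j\le n}\rho_j=n+O(1),\qquad
\sum_{j>n}(\rho_j-y_j)=O(1).
\]
For $\rho<\frac12$,
\[
\ln(h_sB_s)=2\alpha\artanh\rho-2\sum_j\artanh\frac\rho{\rho_j}
=-2n\rho+O(\rho+n\rho^3),
\]
and the same quantity is at most $-2n\rho+O(1)$. Hence
$h_sB_s-e^{-2n\rho}=O((\rho+n\rho^3)e^{-2n\rho})$, whose integral against
$d\rho/\rho$ is $O(1/n)$.

For $\rho>\frac32$, the same reasoning in the variable $1/\rho$ gives
\[
\Big(\frac{\rho+1}{\rho-1}\Big)^\alpha\prod_{0\le j\le n}
\frac{\rho-\rho_j}{\rho+\rho_j}
=e^{-2n/\rho}\big(1+O(\rho^{-1}+n\rho^{-3})\big).
\]
By telescoping,
\[
\prod_{j>n}\frac{\rho_j-\rho}{\rho_j+\rho}
=\prod_{j>n}\frac{y_j-\rho}{y_j+\rho}+O(\rho^{-1}),\qquad
\prod_{-\infty<j\le n}\frac{\rho-y_j}{\rho+y_j}=1+O(\rho^{-1}).
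\]
The two products in $y_j$ multiply to $(-1)^{\lfloor n\rfloor+1}b(\ka)$. It
follows that
$h_sB_s-\la b\,e^{-2n/\rho}=O((\rho^{-1}+n\rho^{-3})e^{-2n/\rho})$, whose
integral is again $O(1/n)$. Finally, $G_s$, the part of $e^{-2n\rho}$ with
$\rho>\frac12$, and the part of $e^{-2n/\rho}$ with $\rho<\frac32$ give
contributions exponentially small in $n$. Now apply Eq.~(\ref{proj}).
\end{proof}

The two pieces decouple. Since
$\|\Pi_\ka\Pi_{\ka'}\|_1\le2\sqrt{\ka/\ka'}$, Eq.~(\ref{proj}) gives
\[
\|W(r)V(r')\|_1\le\frac1{2\pi\sqrt{rr'}}\qquad(r,r'>0).
\]
We may therefore write
\begin{equation}
1+W+V=(1+W)(1-R)(1+V),\qquad R=(1+W)^{-1}WV(1+V)^{-1},
\label{factor}
\end{equation}
where $R$ is of trace class, and $\|R\|_1=O(1/n)$ at $(r_1,r_2)$. Fix $s'$ in
Eq.~(\ref{ratio}). Using Lemma~\ref{split}, Eq.~(\ref{factor}) at $(r_1,r_2)$
and at $(1,1)$, and the invariance of determinants under conjugation, we obtain
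\begin{equation}
E(s)=C'e^{-F(s)}\,\Delta(W(r_1),W(1))\,\tau(r_2)\,(1+O(1/n))
\label{product}
\end{equation}
with a constant $C'>0$. For $\alpha=0$ we may take $s'=0$, and then
\[
C'=\det\big[(1+W(1))(1+V(1))(1+H[B_0])^{-1}\big].
\]

For $\epsilon\ge0$, dilation shows that the continuous function
$\Delta(\epsilon W(r),\epsilon W(1))$ is multiplicative in $r$. It is thus a
power $r^{-c(\epsilon)}$, with $c(\epsilon)$ independent of $q$. In the same
way $b(q\ka)=b(\ka)$ gives $\tau(r/q)=\tau(1/q)\tau(r)$. Define $\delta$ for
the moment by $\tau(1/q)=e^{2\delta L}$. Then $\Omega$ is $2L$-periodic. It is
real analytic because $\tau$ is positive on $r>0$ and $V(r)-V(1)$ is analytic in
trace norm for ${\rm Re}\,r>0$. As $r_2^2=4s\ln^2s/L^2$, Eq.~(\ref{product})
becomes Eq.~(\ref{main}), with $C=(L/2)^{1/8}C'$, once we show that
$c(1)=\frac18$ and that $\delta$ is given by Eq.~(\ref{delta}).

Both exponents can be found at $s=0$. Dilation by $\sqrt q$ reverses the sign
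of $b$, so $\delta$ depends on $\alpha$ only through $|\la|$. We may therefore
assume $0\le\alpha\le\frac12$. We compute $K:=K_\infty(-1,-1/q;w)$ in two ways
from the classical formula
\begin{equation}
K_N(-1,-1/q;v)=\frac{D_{N-1}[(x+1)(x+1/q)v]}{D_N[v]}.
\label{Heine}
\end{equation}

First take $v=w$. The squared norms of the monic $q$-Laguerre polynomials are
\cite{Moak}
\[
\frac{D_{k+1}[w]}{D_k[w]}=-\frac\pi{\sin\pi\alpha}
\frac{(q^{-\alpha};q)_\infty}{(q;q)_\infty}
(q;q)_k(q^{\alpha+1};q)_k\,q^{-k(2k+2\alpha+1)},
\]
where $(z;q)_k=\prod_{0\le j<k}(1-zq^j)$ and a limit is understood at
$\alpha=0$. Since $(x+1)(x+1/q)w(x)=q^{-1-2\alpha}w(q^2x)$, the numerator in
Eq.~(\ref{Heine}) is $q^{-k(2k+2\alpha+1)}D_k[w]$ with $k=N-1$. Hence
\begin{equation}
K=\frac{-\sin\pi\alpha}{\pi\,(q^{-\alpha};q)_\infty(q^{1+\alpha};q)_\infty}.
\label{K1}
\end{equation}

Next take $v=w_N$, which gives the same limit by Lemma~\ref{trunc}. Replace
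$x^\alpha$ by $\sqrt x\,(x+\eta^2)^{\alpha-1/2}$ and apply Lemma~\ref{finite} to
both determinants. All $c_l$ are now nonnegative, and the numerator lacks the
two points $\zeta=1$ and $\zeta=q^{-1/2}$. The two functions $m$ are at least
$-\mu$ and differ by at most $|1-t_0t_1|=O(\min(\ka,1/\ka))$. So we may let
$\eta\to0$ and $N\to\infty$ as before. Allowing for the constant
$q^{-\gamma M}\prod_{j<M}q^{-j}$ by which $w_N$ differs from the normalization
in Lemma~\ref{finite}, we get
\begin{equation}
K=\frac{q^{(1+2\alpha)/4}}\pi\prod_{j\ge1}(1+q^{j/2})^2\;\Delta_0,\qquad
\Delta_0=\Delta\big(H[\la B_0(q\ka)],H[\la B_0(\ka)]\big).
\label{K2}
\end{equation}

By the product rule for $\Delta$ and dilation invariance, $\Delta_0$ is
unchanged if $B_0$ is replaced by $e^{-\ka}+b\,e^{-1/\ka}$, which differs from
it by a function of finite norm. Now apply Eq.~(\ref{factor}) with $\la W$ in
place of $W$. The two operators $R$ are unitarily equivalent, so their
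determinants cancel and
\[
\Delta_0=q^{-c(\la)}\tau(1/q)=e^{(c(\la)+2\delta)L}.
\]
By Jacobi's imaginary transformation, the right side of Eq.~(\ref{K1}) is a
function of $q$ alone times
\[
q^{(\alpha^2+\alpha)/2}\prod_{k\ge1}
\big(1-2e^{-4\pi^2k/L}\cos2\pi\alpha+e^{-8\pi^2k/L}\big)^{-1}.
\]
Compare this with Eq.~(\ref{K2}), and normalize at $\alpha=\frac12$, where
$\la=0$ and $\Delta_0=1$. The result is
\[
c(\la)+2\delta=\frac18-\frac{\alpha^2}2
-\frac1L\sum_{k\ge1}\ln\Big(1-\frac{\la^2}{\cosh^2(2\pi^2k/L)}\Big).
\]
As $q\to1$ the last term tends to zero. So does $\delta$, since
$\|V(1/q)-V(1)\|_1\le\mu L/2\pi$ and $\mu\to0$. But $c(\la)$ is independent of
$q$, so $c(\la)=\frac18-\frac12\alpha^2$. This gives $c(1)=\frac18$ and
Eq.~(\ref{delta}), and Theorem~\ref{asymp} is proved.

\head{Correction to the Free Energy When $\cos\pi\alpha\ne0$}
We turn to Theorem~\ref{lower}. If $\la=0$, then $\tau=1$ and $\Omega=0$. For
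the converse we regard $\tau$ as the determinant of an inverse scattering
problem.

Put $g(\ka)=\la b(1/\ka)$, so that $V(2r)$ is unitarily equivalent to
$A=H[g\,e^{-2r\ka}]$. On $L^2((0,\infty),d\ka)$ let $e(\ka)=e^{-r\ka}$, and let
$S$ have the kernel $e(\ka)e(\ka')/(\pi(\ka+\ka'))$. Since $0\le S\le1$ and
$|g|\le\mu<1$, we can define
\[
\psi=(1+Sg)^{-1}e,\qquad\varphi(r)=\pi^{-1}\langle ge,\psi\rangle .
\]
Let a dot denote $\partial_r$. With $\ka^{(k+1)}=\ka^{(1)}$, we have the
absolutely convergent integral
\[
\tr(A^{k-1}\dot A)=-\int2\ka^{(1)}\prod_{i=1}^k
\frac{g(\ka^{(i)})e^{-2r\ka^{(i)}}}{\pi(\ka^{(i)}+\ka^{(i+1)})}\,d\ka^{(i)} .
\]
By cyclic symmetry $2\ka^{(1)}$ may be replaced by $\ka^{(1)}+\ka^{(k)}$, which
gives $-\pi^{-1}\langle ge,(Sg)^{k-1}e\rangle$. Summing the Neumann series,
\begin{equation}
\partial_r\ln\tau(2r)=\tr[(1+A)^{-1}\dot A]=-\varphi(r).
\label{dtau}
\end{equation}

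The definition of $\psi$ reads
\begin{equation}
\psi(r,\ka)=e^{-r\ka}\Big(1-\frac1\pi\int_0^\infty
\frac{g(\ka')e^{-r\ka'}\psi(r,\ka')}{\ka+\ka'}\,d\ka'\Big).
\label{psi}
\end{equation}
The $L^2$ norms of $e$ and $\psi$ are $O(r^{-1/2})$, so the integral is
$O(1/(r\ka))$. Thus $\ka^2\psi\in L^2$, and $e^{r\ka}\psi\to1$ as $r\to\infty$.
Eq.~(\ref{psi}) also shows that $\psi$ is smooth in $r,\ka>0$. We have
$\dot S=-\pi^{-1}e\otimes e$ and
$\ka^2S-S\ka^2=\pi^{-1}(\ka e\otimes e-e\otimes\ka e)$. From $(1+Sg)\psi=e$ we
therefore get
\begin{align*}
(1+Sg)\dot\psi&=(\varphi-\ka)e,\\
(1+Sg)\ddot\psi&=\big(\ka^2-\varphi\ka+\dot\varphi
+\pi^{-1}\langle ge,\dot\psi\rangle\big)e,\\
(1+Sg)\ka^2\psi&=\big(\ka^2-\varphi\ka+\pi^{-1}\langle g\ka e,\psi\rangle\big)e .
\end{align*}
The last two right sides differ by $2\dot\varphi\,e$. Hence $\psi$ obeys the
Schr\"odinger equation
\begin{equation}
\ddot\psi=(\ka^2+2\dot\varphi)\,\psi .
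\label{Schr}
\end{equation}

Suppose that $\Omega$ is constant. Then $\varphi=-2\delta/r$ by
Eq.~(\ref{dtau}). In the variable $\rho=r\ka$, Eq.~(\ref{Schr}) becomes
$\psi''=(1+4\delta/\rho^2)\psi$. This has a growing solution, and so only one
solution with $e^\rho\psi\to1$. Therefore $\psi(r,\ka)=f(r\ka)$ for a single
function $f$. Rescaling Eq.~(\ref{psi}), we find for all $r,\rho>0$ that
\[
e^\rho f(\rho)=1-\frac1\pi\int_0^\infty
\frac{g(\rho'/r)e^{-\rho'}f(\rho')}{\rho+\rho'}\,d\rho' .
\]
The left side does not depend on $r$, whereas the integral changes sign under
$r\to\sqrt q\,r$. So the integral vanishes and $f(\rho)=e^{-\rho}$. The
Stieltjes transform of $g(\rho)e^{-2\rho}$ is then zero, which forces $g=0$,
that is, $\la=0$. This proves the first assertion of Theorem~\ref{lower}.

For the second we expand $F$. The Mellin transform of $(1+x)^{-1/2}$ gives
\[
\sum_{j\ge0}\frac{\sqrt s}{\ka_j}=\frac1{2\pi i}\int_{{\rm Re}\,z=1/4}
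\frac{\Gamma(z)\Gamma(\frac12-z)}{\sqrt\pi}\,\frac{s^z}{1-q^z}\,dz .
\]
Moving the contour to the left, we find
$\sum_j\sqrt s/\ka_j-\alpha=X+P_0(\ln s)+O(1/s)$, where
\[
X=\frac{\ln4s}L+\frac12-\alpha,\qquad
P_0(t)=\sum_{k\ne0}\frac{\Gamma(z_k)\Gamma(\frac12-z_k)}{L\sqrt\pi}\,e^{z_kt},
\qquad z_k=\frac{2\pi ik}L .
\]
Integration of Eq.~(\ref{F}) then yields
\begin{equation}
F(s)=\frac L{12}X^3+XP_1(\ln s)+P_2(\ln s)+O\Big(\frac{\ln s}s\Big).
\label{Fexp}
\end{equation}
Here $P_1$ and $P_2$ are smooth and $L$-periodic, $P_1'=\frac12P_0$, and the
mean of $P_1$ is $\frac14\int_0^LP_0^2\,dt$. By Theorem~\ref{asymp} there is
thus an elementary expansion $\Phi_0$ with
\[
\ln E(s)=\Phi_0(s)+\Omega(\ln s+2\ln\ln s)+o(1).
\]
The choice $\Phi=\Phi_0+\frac12(\max\Omega+\min\Omega)$ has limiting error at
most $\frac12(\max\Omega-\min\Omega)$.

Conversely, let $\Phi$ be an elementary expansion with $\ln E-\Phi$ bounded for
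large $s$. Then $\Phi-\Phi_0$ is bounded. Collect its terms with equal
exponents. A nonzero almost periodic function does not tend to zero, so no term
with a growing prefactor can survive. Hence $\Phi-\Phi_0=P(\ln s)+o(1)$ with
$P$ almost periodic. Given $\varepsilon>0$, the positive integers $k$ with
$|P(2Lk)-P(0)|<\varepsilon$ have bounded gaps. At the corresponding points
$\ln s=2Lk$ we have
\[
\Omega(\ln s+2\ln\ln s)=\Omega(2\ln(2Lk)).
\]
The numbers $2\ln(2Lk)$ tend to infinity in steps which tend to zero, so these
values accumulate at both $\max\Omega$ and $\min\Omega$. One of the two is at
distance at least $\frac12(\max\Omega-\min\Omega)$ from $P(0)$. Letting
$\varepsilon\to0$ completes the proof of Theorem~\ref{lower}.

\head{Conclusion}
In the unitary Laguerre ensemble the Coulomb Fluid misses only a constant
factor at large $s$. In the unitary $q$-Laguerre ensemble it gives the terms
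$\ln^3s$ and $\ln^2s$ of $\ln E$ correctly, together with the oscillating part
of the coefficient of $\ln s$. It misses the power $s^{1/16+\delta}$, a power
of $\ln s$, and the function $\Omega$. The values $\alpha=\pm\frac12$, already
singled out in \cite{CM,TW}, are special here as well: it is exactly for
half-integer $\alpha$ that $\delta$ and $\Omega$ vanish.

The phase $\ln s+2\ln\ln s$ has a heuristic interpretation. By
Eq.~(\ref{sigma}), the density per unit of $\ln x$ well beyond the wall is
roughly $1/(2L)+(n/2\pi)\sqrt{s/x}$. The expelled levels thus form a dense
fluid reaching out to $x\approx s\ln^2s$, after which the levels keep their
original spacing $2L$. The function $\Omega$ records where this junction falls
within one spacing.

Our proofs are confined to $\beta=2$. The bounded term for other $\beta$, and a
closed form for the constant $C$, are not obtained here.

\end{document}
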